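\documentclass{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\prox}{\mathrm{prox}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\ps}[1]{\langle #1\rangle}

\title{A Sampling Bias Threshold for Primal-Dual Coordinate Descent\\ with Large Step Size and Non-Separable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

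\begin{document}
\maketitle

\begin{abstract}
The primal-dual coordinate descent algorithm of Fercoq and Bianchi accepts non-separable functions and takes long steps, set by coordinate-wise Lipschitz constants, provided that the $n$ coordinates are drawn uniformly. We ask how much bias in the draw these long steps can tolerate. The answer is a relative bias of order $n^{-1/2}$. Beyond it, the iterates can diverge exponentially, with probability one, on a least squares problem with one linear constraint.

More generally, for every sampling distribution, we determine the admissible step sizes up to a universal constant. They are governed by a weighted variance $\Delta$ of the sampling probabilities. For the damped algorithm applied to monotone inclusions, the threshold is exactly $\Delta=4$. Our results disprove the two conjectures made by Fercoq and Bianchi, on non-uniform sampling and on doubling the step size. We also show that a coordinate-dependent relaxation restores long steps for arbitrary sampling, with no separability assumption.
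\end{abstract}

\section{Introduction}

\subsection{Motivation}

This paper is about coordinate descent (CD) methods for the problem
\begin{equation}\label{eq:pb}
\min_{x\in\cX}\ f(x)+g(x)+h(Mx),
\end{equation}
where $\cX=\cX_1\times\dots\times\cX_n$ and $\cY$ are Euclidean spaces, $M:\cX\to\cY$ is linear, $f$, $g$, $h$ are closed proper convex functions and $f$ is differentiable.

Two features account for much of the success of randomized CD when $h=0$ and $g$ is separable \cite{Nes,RT}. The step along block $i$ can be \emph{long}, that is, of order $1/\beta_i$, where $\beta_i$ is the Lipschitz constant of $\nabla f$ along that block. In addition, the probability $p_i$ of drawing block $i$ can be chosen freely.

Fercoq and Bianchi \cite{FB} extended the first feature to Problem~\eqref{eq:pb} without assuming that any of the functions is separable. Their method updates one uniformly drawn block of the V\~u-Condat iteration \cite{Con,Vu}. They closed their paper with two conjectures: that uniform sampling is not needed, and that $\beta_i$ can be replaced by $\beta_i/2$ in their step size condition.

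Several results lend support to the first conjecture, but each gives something up. The analyses based on stochastic Fej\'er monotonicity \cite{IBCH,CP,LFP} allow arbitrary probabilities and use a global Lipschitz bound on $\nabla f$, which may be $n$ times larger. Alacaoglu, Fercoq and Cevher \cite{AFC} combine long steps and arbitrary probabilities in a modified algorithm, when $g$ is separable. Latafat, Themelis and Patrinos \cite{LTP} do so for $h=0$ and non-separable $g$, when $f$ is separable. The gradient sketching methods of \cite{HMR,HR} accept a non-separable $g$, but they apply its whole proximity operator at each iteration. The solver \cite{Fer}, which implements \cite{FB} for separable $g$, offers non-uniform probabilities as an option.

Probabilities may be non-uniform by design, as in importance sampling, or by accident, as when agents wake up at slightly different rates. This leads to a quantitative question which, to our knowledge, has not been raised: \emph{how far from uniform can the sampling be before long steps are lost, and how must the steps shrink afterwards?} Sensitivity to the sampling distribution is familiar in temporal difference learning \cite{TVR}. We know of no such result for CD on convex problems.

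\subsection{Contribution}

We write the step size rule as $\tau_i\le 1/(\beta_i/c_i+\rho_i)$, where $\rho_i$ accounts for $M$. The result of \cite{FB} is that $c_i<1$ suffices under uniform sampling. For the unrelaxed algorithm, the quantity that answers our question is
\[
\Delta=\min_{\lambda\in\bR}\ \sum_{i=1}^n c_i(1-\lambda p_i)^2 .
\]
\begin{itemize}
\item For every $p$, the algorithm converges on all problems if $\max_ic_i+\Delta<3/4$. It diverges almost surely on some convex quadratic program if $\Delta>8$. The largest admissible common value of the $c_i$ is therefore of order $1/(1+n-\|p\|_2^{-2})$.
\item If the updates may be damped by a common factor and $\partial g$ may be any maximal monotone operator, the threshold is exactly $\Delta=4$, for every $p$. The constant $4$ cannot be increased for convex minimization either.
\item Under uniform sampling, $\beta_i$ can be replaced by $(1-\frac1{2n})\beta_i$ but not by $(1-\frac1{n+1})\beta_i$ or less. The condition of \cite{FB} is thus asymptotically optimal.
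\item Relaxing block $i$ in inverse proportion to $p_i$ gives long steps for every $p$, with $f$, $g$ and $h$ all non-separable.
\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:algo} states the algorithm and the results, and gives two explicit examples of divergence. Section~\ref{sec:conv} proves the sufficient condition, by reweighting the Lyapunov function of \cite{FB}. Section~\ref{sec:div} constructs a divergent problem for an arbitrary sampling distribution.

\section{Coordinate Descent Primal-Dual Algorithm with Arbitrary Sampling}\label{sec:algo}

\subsection{Notation}

We mostly follow \cite{FB}. Let $\cY=\cY_1\times\dots\times\cY_{n'}$, and let $x^{(i)}$, $y^{(j)}$, $M_{j,i}$ be the blocks of $x$, $y$, $M$. Put
\[
I(j)=\{i:M_{j,i}\ne0\},\qquad J(i)=\{j:M_{j,i}\neq0\},\qquad m_j=\mathrm{card}\,I(j)\ge1 .
\]
When $h=0$, we take $n'=0$ and there is no dual variable. The map $U_i:\cX_i\to\cX$ is the canonical injection. Given positive step sizes $\tau=(\tau_i)$ and $\sigma=(\sigma_j)$, the operator $D(\tau)$ multiplies block $i$ by $\tau_i$, and $\prox_{\tau,g}=(\mathrm{Id}+D(\tau)\partial g)^{-1}$. A star denotes an adjoint or a Fenchel conjugate. We set
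\[
\rho_i=\Big\|\sum_{j\in J(i)}m_j\sigma_jM_{j,i}^\star M_{j,i}\Big\| .
\]
The set $\cS$ of primal-dual solutions consists of the pairs $(x_*,y_*)$ such that
\begin{equation}\label{eq:kkt}
-\nabla f(x_*)-M^\star y_*\in\partial g(x_*),\qquad Mx_*\in\partial h^\star(y_*).
\end{equation}

\subsection{Main algorithm}

Fix a probability vector $p$ with positive entries and relaxation parameters $\theta_i\in(0,1]$. Let $(i_k)_{k\ge1}$ be independent with law $p$. The algorithm stores one copy $\by^{(j)}(i)$ of the $j$th dual variable for each $i\in I(j)$.

\begin{algo}\label{algo}
Choose $x_0$ and $\by_0$. At iteration $k$, let
\[
\hat y_k^{(j)}=\frac1{m_j}\sum_{i\in I(j)}\by_k^{(j)}(i),\qquad
w_k^{(i)}=\sum_{j\in J(i)}M_{j,i}^\star\by_k^{(j)}(i),
\]
and
\begin{align*}
\overline y_{k+1}&=\prox_{\sigma,h^\star}\big(\hat y_k+D(\sigma)Mx_k\big),\\
\overline x_{k+1}&=\prox_{\tau,g}\big(x_k-D(\tau)(\nabla f(x_k)+2M^\star\overline y_{k+1}-w_k)\big).
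\end{align*}
For $i=i_{k+1}$ and all $j\in J(i)$, set
\[
x_{k+1}^{(i)}=(1-\theta_i)x_k^{(i)}+\theta_i\overline x_{k+1}^{(i)},\qquad
\by_{k+1}^{(j)}(i)=(1-\theta_i)\by_k^{(j)}(i)+\theta_i\overline y_{k+1}^{(j)} .
\]
All other variables keep their values.
\end{algo}

For $p_i=1/n$ and $\theta_i=1$, this is Algorithm~2 of \cite{FB} with its smallest dual sampling. In all our counterexamples $m_j=1$, so they apply to Algorithm~1 of \cite{FB} as well.

Let $c=(c_1,\dots,c_n)$ be a vector of positive numbers, which measure how long the steps are.

\begin{assum}\label{hyp}
The functions $f,g,h$ are closed, proper and convex, $f$ is differentiable on $\cX$, and $\cS\neq\emptyset$. For each $i$ there is $\beta_i>0$ such that
\[
f(x+U_iu)\le f(x)+\ps{\nabla f(x),U_iu}+\tfrac{\beta_i}2\|u\|^2\qquad(x\in\cX,\ u\in\cX_i)
\]
and
\begin{equation}\label{eq:step}
\tau_i\le\frac1{\beta_i/c_i+\rho_i}.
\end{equation}
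\end{assum}

We call $(c,p,\theta)$ \emph{admissible} if the following holds for all problems and step sizes satisfying Assumption~\ref{hyp}, and for every initial point: almost surely, there is $(x_*,y_*)\in\cS$ such that $x_k\to x_*$ and $\by_k^{(j)}(i)\to y_*^{(j)}$ for all $j$ and all $i\in I(j)$.

We call the triple \emph{admissible for inclusions} if this remains true when $\partial g$ is replaced by an arbitrary maximal monotone operator $B$, both in \eqref{eq:kkt} and in the definition of $\prox_{\tau,g}$. This is a stronger property.

Block $i$ moves at the mean speed $q_i=p_i\theta_i$. We measure the dispersion of these speeds by
\begin{equation}\label{eq:Delta}
\Delta=\min_{\lambda\in\bR}\sum_{i=1}^nc_i(1-\lambda q_i)^2
=\sum_ic_i-\frac{(\sum_ic_iq_i)^2}{\sum_ic_iq_i^2}.
\end{equation}
Note that $\Delta$ is a sum over the blocks and not an average.

\begin{theorem}\label{the:conv}
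Suppose that there is $\lambda\ge0$ such that $\kappa_i:=2-\theta_i-\lambda q_i\theta_ic_i>0$ for all $i$ and
\begin{equation}\label{eq:cond}
\Sigma:=\sum_{i=1}^n\frac{c_i(1-\lambda q_i)^2}{\kappa_i}<2 .
\end{equation}
Then $(c,p,\theta)$ is admissible for inclusions, and hence admissible.
\end{theorem}

\begin{theorem}\label{the:div}
Let $c$, $p$ and $\theta$ be arbitrary.
\begin{enumerate}
\item[a)] If $\Delta>8$, then $(c,p,\theta)$ is not admissible. There is a counterexample in which $f$ is quadratic and $g,h$ are indicators of subspaces.
\item[b)] If $\Delta>4$, then $(c,p,\theta)$ is not admissible for inclusions. There is a counterexample in which $f$ is quadratic, $h=0$ and the graph of $B$ is a subspace.
\end{enumerate}
In both counterexamples, $\dim\cX_i\le2$, $\cS=\{0\}$, and there is an initial point from which, almost surely,
\[
\liminf_{k\to\infty}\ \frac1k\log\|(x_k,\by_k)\|>0 .
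\]
\end{theorem}

Together, the two theorems answer our question for the unrelaxed algorithm.

\begin{corollary}\label{cor:order}
Let $\theta_i=1$ for all $i$. The triple $(c,p,\theta)$ is admissible if $\max_ic_i+\Delta<3/4$, and it is not admissible if $\max_ic_i+\Delta\ge10$. In particular, the supremum $c^*(p)$ of the admissible common values of the $c_i$ satisfies
\[
\frac{3/4}{1+n-\|p\|_2^{-2}}\ \le\ c^*(p)\ \le\ \frac{10}{1+n-\|p\|_2^{-2}} .
\]
\end{corollary}

\begin{proof}
Let $\hat c=\max_ic_i$, and let $\lambda$ be the minimizer in \eqref{eq:Delta}, which is positive. Then
$c_i|1-\lambda p_i|\le\sqrt{\hat c\Delta}\le\hat c/3+3\Delta/4$.
If $\hat c+\Delta<3/4$, we get $\kappa_i\ge1-\frac43\hat c-\frac34\Delta>\Delta/2$, so \eqref{eq:cond} holds.

If $\hat c+\Delta\ge10$, then either $\Delta>8$ and Theorem~\ref{the:div} applies, or $c_i\ge2$ for some $i$. In the latter case take $f(x)=\frac{c_i}2\|x^{(i)}\|^2$, $g=h=0$ and unit steps. Each draw of $i$ multiplies $x^{(i)}$ by $1-c_i\le-1$, so there is no convergence.

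Finally, if all the $c_i$ are equal to $c$, then $\Delta=c(n-\|p\|_2^{-2})$.
\end{proof}

Since $\|p\|_2^{-2}=n/(1+\varepsilon^2)$, where $\varepsilon$ is the root mean square of the relative biases $np_i-1$, long steps survive if and only if $\varepsilon=O(n^{-1/2})$. If half of the blocks are drawn twice as often as the others, then $c^*(p)\le100/n$.

When the updates may be damped, the threshold is exact.

\begin{corollary}\label{cor:exact}
Fix $c$ and $p$, and let all the $\theta_i$ have a common value $\theta$, on which $\Delta$ does not depend. If $\Delta<4$, then $(c,p,\theta)$ is admissible for inclusions for all small enough $\theta$. If $\Delta>4$, it is admissible for inclusions for no $\theta\in(0,1]$.
\end{corollary}

\begin{proof}
For the minimizer $\lambda$ in \eqref{eq:Delta}, the products $\lambda q_i$ do not depend on $\theta$. Hence $\kappa_i\to2$ and $\Sigma\to\Delta/2$ as $\theta\to0$, and Theorem~\ref{the:conv} gives the first claim. The second is Theorem~\ref{the:div}b).
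\end{proof}

\subsection{Special Cases}\label{sec:special}

\subsubsection{The case of uniform sampling}

Let $p_i=1/n$, $\theta_i=1$ and $c_i=c$. With $\lambda=n-1$, the hypothesis of Theorem~\ref{the:conv} holds whenever $c(1-\frac1{2n})<1$. The algorithm therefore converges as soon as
\[
\tau_i<\frac1{(1-\frac1{2n})\beta_i+\rho_i}\qquad\text{for all }i.
\]
For $n=1$, this is the condition of \cite{Con} for the deterministic algorithm. Example~\ref{ex:swap} below shows that the gain over \cite{FB} must vanish like $1/n$.

\subsubsection{The case of short steps}

With $\theta_i=1$ and $\lambda=0$, condition \eqref{eq:cond} reads $\sum_ic_i<2$, whatever $p$ is. This corresponds to the regime of \cite{CP,LFP}, with the global Lipschitz constant replaced by its worst-case value.

\subsubsection{The case of balanced relaxation}

Let $p$ be arbitrary, choose $0<q\le\min_ip_i$ and set $\theta_i=q/p_i$. This rescaling is a standard device for nonexpansive operators, see for instance \cite{PXYY}. Here it gives $\Delta=0$, and Theorem~\ref{the:conv} with $\lambda=1/q$ yields convergence whenever
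\begin{equation}\label{eq:balanced}
\tau_i<\Big(\frac{q}{2p_i-q}\,\beta_i+\rho_i\Big)^{-1}\qquad\text{for all }i.
\end{equation}
This range contains the range $\tau_i<1/(\beta_i+\rho_i)$ of \cite{FB}. For $h=0$ and $q=\min_ip_i$, the effective step $\theta_i\tau_i$ may approach $(2p_i-q)/(p_i\beta_i)$. This is the bound obtained in \cite{AFC} for separable $g$.

\subsection{Failure of the Two Conjectures}

Both conjectures of \cite{FB} already fail for scalar blocks and $h=0$. The next result uses the constraint $\ps{b,x}=0$ of the dual support vector machine, with two classes drawn at slightly different rates.

\begin{theorem}\label{the:svm}
Let $b\in\{-1,1\}^n$ satisfy $\sum_ib_i=0$. Let $c,\theta\in(0,1]$ and $\varepsilon\in(0,1)$ be such that
\[
\delta:=\varepsilon(\sqrt{cn}-1)-2-\theta c>0 .
\]
Put $\gamma=\sqrt c-n^{-1/2}$ and $v=n^{-1/2}\mathbf 1-\gamma b$. Let $f(x)=\frac12\ps{v,x}^2$, let $g$ be the indicator of $\{x:\ps{b,x}=0\}$ and let $h=0$. Run Algorithm~\ref{algo} with $\tau_i=1$, $\theta_i=\theta$ and $p_i=(1+\varepsilon b_i)/n$. Then Assumption~\ref{hyp} holds with $\beta_i=c_i=c$, and for Lebesgue-almost every $x_0$, almost surely,
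\[
\liminf_{k\to\infty}\frac1k\log\mathrm{dist}(x_k,\cS)\ge\frac{\theta\delta}{2n}.
\]
\end{theorem}

\begin{proof}
The hypothesis gives $\varepsilon\gamma\sqrt n>2$ and $n\ge cn>9$. In particular $\gamma>0$ and $v_i^2\le c$, which proves the first claim. The solution set is the subspace $\cS=\{b,\mathbf 1\}^\perp$, of codimension $2$.

The projection of $v$ onto $b^\perp$ is $n^{-1/2}\mathbf 1$. Hence $x_{k+1}=T_{i_{k+1}}x_k$, where, $e_i$ being the $i$th basis vector,
\[
T_i=\mathrm{Id}-\theta e_i\Big(\frac{b_i}nb+\frac v{\sqrt n}\Big)^{\!\top},\qquad
\det T_i=1+t_i,\qquad t_i=\theta\Big(\frac{\gamma b_i}{\sqrt n}-\frac2n\Big).
\]
We have $|t_i|\le n^{-1/2}+n^{-1}<1/2$, so $\log(1+t_i)\ge t_i-t_i^2$. Since $\sum_ip_ib_i=\varepsilon$,
\[
\sum_ip_it_i=\frac\theta n(\varepsilon\gamma\sqrt n-2),\qquad
\sum_ip_it_i^2=\frac{\theta^2}n\Big(\gamma^2-\frac4n(\varepsilon\gamma\sqrt n-1)\Big)\le\frac{\theta^2c}n .
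\]
Thus $\sum_ip_i\log\det T_i\ge\theta\delta/n$.

Each $T_i$ fixes $\cS$ pointwise, so it induces a map with the same determinant on the plane $\bR^n/\cS$, whose norm is the distance to $\cS$. Let $\Pi_k$ be the map induced by $T_{i_k}\cdots T_{i_1}$. As $\|\Pi_k\|^2\ge\det\Pi_k$, the law of large numbers gives $\liminf\frac1k\log\|\Pi_k\|\ge\theta\delta/(2n)$ almost surely.

The points $x$ of the unit disc such that $\|\Pi_kx\|<k^{-2}\|\Pi_k\|$ lie in a strip of width $2k^{-2}$. By the Borel-Cantelli lemma for Lebesgue measure, almost every $x$ lies in finitely many of these strips. Homogeneity and Fubini's theorem conclude the proof.
\end{proof}

For instance, take $n=50{,}000$, $c=0.95$ and $\theta=1$. The algorithm converges if $\varepsilon=0$ and diverges if $\varepsilon=0.014$.

Theorem~\ref{the:svm} also shows that the constant $4$ of Corollary~\ref{cor:exact} cannot be increased for convex minimization. Given $\Delta_0>4$, choose $c\le1$ with $2+c<\sqrt{\Delta_0}$, take $n$ large and even, and let $\varepsilon=\sqrt{\Delta_0/(cn)}$. Then $\Delta=cn\varepsilon^2/(1+\varepsilon^2)<\Delta_0$, while $\delta>0$ for every $\theta$.

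The second conjecture fails on a constrained variant of Example~1 of \cite{FB}.

\begin{example}\label{ex:swap}
On $\bR^n$, let $f(x)=\frac12(x^{(1)}+\dots+x^{(n)})^2$, let $g$ be the indicator of $\{x^{(1)}=\dots=x^{(n)}\}$ and let $h=0$. Then $\beta_i=1$ and the only solution is $0$. Take $\theta_i=1$ and $\tau_i=1+1/n$, and introduce the extra coordinate $x^{(0)}=-\sum_{i\ge1}x^{(i)}$.

Every coordinate of $\overline x$ equals $(\frac1n-\tau_i)\sum_{l\ge1}x^{(l)}=x^{(0)}$. Drawing $i$ therefore exchanges $x^{(i)}$ and $x^{(0)}$. The algorithm permutes $n+1$ numbers forever, and for $x_0\ne0$ it does not converge to the solution, whatever the order of the updates. Combining this with Section~\ref{sec:special}, we find that under uniform sampling
\[
1+\frac1{2n-1}\ \le\ c^*(p)\ \le\ 1+\frac1n .
\]
The conjectured value $2$ is correct only for $n=1$.
\end{example}

\section{Proof of Theorem~\ref{the:conv}}\label{sec:conv}

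\subsection{Preliminary Lemmas}

We group the variables $z=(x,\by)$ into the blocks $z^{(i)}=(x^{(i)},(\by^{(j)}(i))_{j\in J(i)})$. As in \cite{FB}, we use the quadratic forms
\[
|z|_i^2=\frac1{\tau_i}\|x^{(i)}\|^2+\sum_{j\in J(i)}\Big(2\ps{\by^{(j)}(i),M_{j,i}x^{(i)}}+\frac1{m_j\sigma_j}\|\by^{(j)}(i)\|^2\Big).
\]
Completing the squares and using \eqref{eq:step}, we see that $|\cdot|_i$ is a norm on block $i$ and that
\begin{equation}\label{eq:norm}
|z|_i^2\ge(\tau_i^{-1}-\rho_i)\|x^{(i)}\|^2\ge\frac{\beta_i}{c_i}\|x^{(i)}\|^2 .
\end{equation}
Let $[\cdot,\cdot]$ be the inner product associated with $\sum_i|\cdot|_i^2$. We identify a pair $(x,y)\in\cX\times\cY$ with the point $z$ in which all the copies of $y^{(j)}$ are equal.

We drop the iteration index, and write $z=z_k$ and $\overline z=(\overline x_{k+1},\overline y_{k+1})$. Fix $z_*=(x_*,y_*)\in\cS$ and set
\[
e=\overline z-z,\qquad d=\overline x-x,\qquad G=\nabla f(x)-\nabla f(x_*).
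\]
The first lemma is a form of \cite[Lemma~1]{FB}. We prove it to show that it only uses monotonicity.

\begin{lemma}\label{lem:mono}
We have $[e,\overline z-z_*]\le-\ps{G,\overline x-x_*}$.
\end{lemma}

\begin{proof}
Put $e_{j,i}=\overline y^{(j)}-\by^{(j)}(i)$. The definitions of $\overline x$ and $\overline y$ mean that $a\in B\overline x$ and $b\in\partial h^\star(\overline y)$, where
\begin{align*}
a^{(i)}&=-\big(\nabla f(x)+M^\star\overline y\big)^{(i)}-\frac{d^{(i)}}{\tau_i}-\sum_{j\in J(i)}M_{j,i}^\star e_{j,i},\\
b^{(j)}&=(M\overline x)^{(j)}-\sum_{i\in I(j)}\Big(\frac{e_{j,i}}{m_j\sigma_j}+M_{j,i}d^{(i)}\Big).
\end{align*}
By \eqref{eq:kkt} and monotonicity,
\[
0\le\ps{a+\nabla f(x_*)+M^\star y_*,\overline x-x_*}+\ps{b-Mx_*,\overline y-y_*}.
\]
The two terms $\pm\ps{\overline y-y_*,M(\overline x-x_*)}$ cancel. What remains is $-\ps{G,\overline x-x_*}-[e,\overline z-z_*]$.
\end{proof}

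The second lemma is the classical cocoercivity inequality, written for the norm $\cN(u)=\sum_i\sqrt{\beta_i}\|u^{(i)}\|$.

\begin{lemma}\label{lem:coco}
For every $u\in\cX$, we have $\ps{G,u}-\ps{G,x-x_*}\le\frac14\cN(u)^2$.
\end{lemma}

\begin{proof}
Let $u\neq0$ and $\alpha_i=\sqrt{\beta_i}\|u^{(i)}\|/\cN(u)$. By convexity and Assumption~\ref{hyp}, for every $x'$,
\[
f(x'+u)\le\sum_{i:\alpha_i>0}\alpha_if\big(x'+U_iu^{(i)}/\alpha_i\big)\le f(x')+\ps{\nabla f(x'),u}+\tfrac12\cN(u)^2 .
\]
Bounding $f(x-u/2)$ and $f(x_*+u/2)$ from below by convexity and from above by this inequality gives
\begin{align*}
f(x_*)+\ps{\nabla f(x_*),x-\tfrac u2-x_*}&\le f(x)-\tfrac12\ps{\nabla f(x),u}+\tfrac18\cN(u)^2,\\
f(x)+\ps{\nabla f(x),x_*+\tfrac u2-x}&\le f(x_*)+\tfrac12\ps{\nabla f(x_*),u}+\tfrac18\cN(u)^2 .
\end{align*}
The sum of these two inequalities is the claim.
\end{proof}

\subsection{Study of Algorithm~\ref{algo}}

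Define
\[
S(x)=f(x)-f(x_*)-\ps{\nabla f(x_*),x-x_*},\qquad
W_{z_*}(z)=\lambda S(x)+\sum_i\frac{|z-z_*|_i^2}{2q_i}.
\]
Let $\bE_k$ be the conditional expectation given $i_1,\dots,i_k$.

\begin{lemma}\label{lem:lyap}
Under the hypotheses of Theorem~\ref{the:conv},
\[
\bE_kW_{z_*}(z_{k+1})\le W_{z_*}(z_k)-\frac{2-\Sigma}4\sum_i\kappa_i|e|_i^2 .
\]
\end{lemma}

\begin{proof}
With probability $p_i$, block $i$ moves by $\theta_ie^{(i)}$. The expected variation of the quadratic part of $W_{z_*}$ is therefore
\[
[e,z-z_*]+\sum_i\frac{\theta_i}2|e|_i^2=[e,\overline z-z_*]-\sum_i\frac{2-\theta_i}2|e|_i^2 .
\]
By Assumption~\ref{hyp} and \eqref{eq:norm}, the expected variation of $S$ is at most
\[
\sum_iq_i\ps{G^{(i)},d^{(i)}}+\frac12\sum_iq_i\theta_ic_i|e|_i^2 .
\]
Set $u^{(i)}=(\lambda q_i-1)d^{(i)}$. Lemma~\ref{lem:mono} and the identity $\overline x-x_*=d+(x-x_*)$ give
\begin{equation}\label{eq:key}
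\bE_kW_{z_*}(z_{k+1})-W_{z_*}(z_k)\le\ps{G,u}-\ps{G,x-x_*}-\frac12\sum_i\kappa_i|e|_i^2 .
\end{equation}
By \eqref{eq:norm} and the Cauchy-Schwarz inequality,
\[
\cN(u)^2\le\Big(\sum_i\sqrt{c_i}\,|1-\lambda q_i|\,|e|_i\Big)^2\le\Sigma\sum_i\kappa_i|e|_i^2 .
\]
Lemma~\ref{lem:coco} now yields the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:conv}]
The end of the argument is standard \cite{CP,FB}. We use the Robbins-Siegmund lemma \cite{RS}: if $W_k,D_k\ge0$ are adapted and $\bE_kW_{k+1}\le W_k-D_k$, then almost surely $W_k$ converges and $\sum_kD_k<\infty$.

By Lemma~\ref{lem:lyap}, there is an event of probability one on which $\overline z_{k+1}-z_k\to0$ and $W_{z_*}(z_k)$ converges for every $z_*$ in a countable dense subset of $\cS$. On this event, $(z_k)$ is bounded. Since $(z_*,z)\mapsto W_{z_*}(z)$ is uniformly continuous on bounded sets, $W_{z_*}(z_k)$ converges for every $z_*\in\cS$.

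The map $z\mapsto\overline z$ is continuous and its fixed points are the elements of $\cS$. Any cluster point $z_*$ of $(z_k)$ thus belongs to $\cS$. For this point, the limit of $W_{z_*}(z_k)$ is $0$, so $z_k\to z_*$.
\end{proof}

\begin{remark}
If $\nabla f$ is $L$-Lipschitz, Lemma~\ref{lem:coco} holds with $L\|u\|^2$ in place of $\cN(u)^2$. For $\theta_i=1$ and $|np_i-1|\le\varepsilon$, the same proof with $\lambda=n$ then gives convergence when
$\tau_i^{-1}>(1+\varepsilon)\beta_i+\frac12\varepsilon^2L+\rho_i$.
The term $\varepsilon^2L$ cannot be avoided, since $L\le cn$ in Theorem~\ref{the:svm}.
\end{remark}

\begin{remark}
Balanced relaxation retains the benefit of importance sampling. Let $h=0$ and let $f$ be $\mu_f$-strongly convex. Suppose that the $\tau_i$ must be equal, as happens when only the Euclidean proximity operator of $g$ is available. With $\hat\beta=\frac1n\sum_i\beta_i$, the choices
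\[
p_i=\frac{\beta_i+\hat\beta}{2n\hat\beta},\qquad q=\frac1{2n},\qquad\tau_i=\frac2{\hat\beta}
\]
satisfy \eqref{eq:balanced}. In \eqref{eq:key} we have $u=0$ and $\ps{G,x-x_*}\ge S(x)+\frac{\mu_f}2\|x-x_*\|^2$. Hence $\bE W_{z_*}(z_k)$ contracts at each iteration by the factor $1-\min\{\frac1{2n},\frac{\mu_f}{n\hat\beta}\}$. This rate involves the mean of the $\beta_i$ rather than their maximum, for every $g$.
\end{remark}

\section{Proof of Theorem~\ref{the:div}}\label{sec:div}

We build problems in which all the blocks follow a common target that turns around the solution at a small speed $\omega$. Informally, block $i$ lags behind the target in proportion to $1/q_i$, and $f$ converts the differences between these lags into an outward push.

We first show that the expected iterates spiral outwards. This alone does not imply divergence of the trajectories. We therefore also show that, along every trajectory, the randomness affects only the angle at first order in $\omega$. Expanding a logarithmic growth rate to second order is a classical technique for products of random matrices \cite{PF}.

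In this section, subscripts $i,j$ denote blocks and $\ii$ is the imaginary unit. The symbols $O$ and $o$ refer to $\omega\downarrow0$, uniformly in $k$ and in the sequence of drawn indices.

\subsection{Construction of the Problems}

Choose $\alpha\in(0,1)$ such that $\alpha\Delta>8$ in case a) and $\alpha\Delta>4$ in case b). Let $\lambda$ be the minimizer in \eqref{eq:Delta} and put $r_i=1-\lambda q_i$. Then $\sum_ic_iq_ir_i=0$ and $\sum_ic_ir_i=\sum_ic_ir_i^2=\Delta$.

Let $u\in\bR^n$ be the unit vector in the direction of $(\sqrt{c_i}\,q_ir_i)_i$, let $v_i=\sqrt{\alpha c_i}$, and set
\[
a_0=\sum_i\frac{v_iu_i}{q_i},\qquad a_1=\sum_i\frac{u_i^2}{q_i},\qquad a_2=\sum_i\frac{u_i^2}{q_i^2}.
\]
The preceding identities give
\begin{equation}\label{eq:uv}
\ps{u,v}=0,\qquad a_0^2=\alpha\Delta\,a_2 .
\end{equation}
A block with $u_i=0$ is given a scalar variable that is constrained to be $0$, starts at $0$ and appears nowhere else. Drawing such a block changes nothing. From now on, vectors and sums are indexed by $I=\{i:u_i\ne0\}$, and we may assume that $1\in I$. All the step sizes $\tau_i$ and $\sigma_j$ are equal to $1$.

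\paragraph{Problem a).} Fix $\eta\in(0,1]$ with $\eta^2<(1-\alpha)c_1$, and let $\gamma=-\eta a_0/(2a_1)$. Block $i$ holds a real variable $x_i$, and block $1$ holds an additional real variable $t$. Let $\cY=\bR^I$ and
\[
f(x,t)=\tfrac12\big(\ps{v,x}+\eta t\big)^2,\qquad M(x,t)=\omega\Big(x+\frac{\gamma t}{u_1}e_1\Big),
\]
where $e_1$ is the first basis vector. Let $g$ be the indicator of $\{(x,t):x\in\bR u\}$. Let $h$ be the indicator of $u^\perp$, so that $h^\star$ is the indicator of $\bR u$.

Here $m_j=1$, and the dual variable $y_i$ belongs to block $i$. The constants $\beta_1=\alpha c_1+\eta^2$ and $\beta_i=\alpha c_i$ for $i\ne1$ satisfy $\beta_i<c_i$, and $\rho_i=O(\omega^2)$. Thus \eqref{eq:step} holds for small $\omega$. In \eqref{eq:kkt}, both $x$ and $y$ lie in $\bR u$, and one finds successively $y=0$, $t=0$ and $x=0$. So $\cS=\{0\}$.

Since $\ps{u,v}=0$, the algorithm computes $\overline y=Yu$, $\overline x=Xu$ and $\overline t$, where
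\begin{equation}\label{eq:a}
\begin{aligned}
Y&=\ps{u,y}+\omega(\ps{u,x}+\gamma t),\\
X&=\ps{u,x}-\omega(2Y-\ps{u,y}),\\
\overline t&=(1-\eta^2)t-\eta\ps{v,x}-\omega\gamma(2Y-y_1/u_1).
\end{aligned}
\end{equation}
We put $\zeta_i=(x_i+\ii y_i)/u_i$ and $Z=X+\ii Y$.

\paragraph{Problem b).} Let $\cX_i=\bC$, seen as a Euclidean plane, and let $\gamma=a_0/(2a_1)$. Take $h=0$ and
\[
f(x)=\tfrac12|F(x)|^2,\qquad F(x)=\sum_i(v_i+\ii\omega\gamma u_i)x_i,\qquad Bx=N_{\bC u}(x)-\ii\omega x,
\]
where $N_{\bC u}$ is the normal cone of the subspace $\bC u$. The operator $B$ is maximal monotone because multiplication by $\ii$ is skew. Since $\beta_i=\alpha c_i+O(\omega^2)$, condition \eqref{eq:step} holds for small $\omega$.

We have $\sum_iu_i\nabla_if(x)=-\ii\omega\gamma F(x)$. A solution $x=\zeta u$ must then satisfy $(\omega^2\gamma^2-\ii\omega)\zeta=0$, so $\cS=\{0\}$. The algorithm computes $\overline x=Zu$, where
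\begin{equation}\label{eq:b}
(1-\ii\omega)Z=\sum_iu_ix_i+\ii\omega\gamma F(x).
\end{equation}
We put $\zeta_i=x_i/u_i$ and, by convention, $t=0$.

\paragraph{Common form.} In both problems, the state is $z=((\zeta_i)_{i\in I},t)$. Drawing $i$ replaces $\zeta_i$ by $\zeta_i^+=(1-\theta_i)\zeta_i+\theta_iZ$. With $s=\sum_iu_i^2\zeta_i$ and $\xi=\sum_iv_iu_i\zeta_i$, equations \eqref{eq:a} and \eqref{eq:b} give
\begin{equation}\label{eq:Z}
Z=(1+\ii\omega)s+O\big(\omega^2|s|+\omega|\xi|+\omega|t|\big).
\end{equation}
The initial point $z_0$ is given by $\zeta_i=1$ for all $i$ and $t=0$.

\subsection{Study of the Expected Iterates}

Write $\bE_kz_{k+1}=z_k+A_\omega z_k$, where $A_\omega$ is real-linear and analytic in $\omega$. Define
\[
\ell_0(z)=\frac1{a_1}\sum_i\frac{u_i^2}{q_i}\zeta_i,\qquad\text{so that}\qquad
\ell_0(A_\omega z)=\frac{Z-s}{a_1}.
\]

\begin{lemma}\label{lem:eig}
There is $\Gamma>0$ such that, for small $\omega$, the map $A_\omega$ has a complex eigenvalue
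\[
\mu_\omega=\ii\omega/a_1+\Gamma\omega^2+O(\omega^3).
\]
Moreover, there are real-linear, complex-valued forms $\ell_\omega$ such that $\ell_\omega\circ A_\omega=\mu_\omega\ell_\omega$ and $\ell_\omega\to\ell_0$.
\end{lemma}

\begin{proof}
For small $\mu\in\bC$, let $\phi_i=q_i/(q_i+\mu)$ and
\[
E=1-\sum_iu_i^2\phi_i=a_1\mu-a_2\mu^2+O(\mu^3),\qquad
\psi=\sum_iv_iu_i\phi_i=-a_0\mu+O(\mu^2).
\]
Since $a_1>0$, we may regard $\mu$, $\phi_i$ and $\psi$ as analytic functions of $E$ near $0$, with
\begin{equation}\label{eq:muE}
\mu=\frac E{a_1}+\frac{a_2E^2}{a_1^3}+O(E^3),\qquad\psi=-\frac{a_0}{a_1}E+O(E^2).
\end{equation}

\emph{Problem a).} We complexify the linear system \eqref{eq:a} and look for an eigenvector with $x_i=u_i\phi_iX$, $y_i=u_i\phi_i$ and $Y=1$. The equations to be satisfied are
\begin{align*}
E&=\omega\big((1-E)X+\gamma t\big),\\
EX&=-\omega(1+E),\\
(\mu/q_1+\eta^2)\,t&=-\eta\psi X-\omega\gamma(2-\phi_1).
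\end{align*}
For small $E\ne0$, the last two determine $X$ and give $\gamma t=\omega\chi(E)$, where
\[
\chi(E)=\gamma\,\frac{\eta(1+E)\psi/E-\gamma(2-\phi_1)}{\mu/q_1+\eta^2}
\]
is analytic near $0$, with $\chi(0)=a_0^2/(4a_1^2)$. The first equation becomes $E^2=-\omega^2(1-E^2-E\chi(E))$. The implicit function theorem, applied to $E=\ii\omega\sqrt{1-E^2-E\chi(E)}$, provides a solution
\[
E=\ii\omega+\frac{a_0^2}{8a_1^2}\,\omega^2+O(\omega^3).
\]

\emph{Problem b).} Here $A_\omega$ is complex-linear, and the vector $\zeta_i=\phi_i$ is an eigenvector if it gives $Z=1$. By \eqref{eq:b}, this means that $E=\ii\omega(1+\gamma\psi)-\omega^2\gamma^2(1-E)$. The implicit function theorem provides a solution
\[
E=\ii\omega+\Big(\frac{\gamma a_0}{a_1}-\gamma^2\Big)\omega^2+O(\omega^3)
=\ii\omega+\frac{a_0^2}{4a_1^2}\,\omega^2+O(\omega^3).
\]

Inserting these solutions in \eqref{eq:muE} and using \eqref{eq:uv}, we obtain the expansion of $\mu_\omega$ with
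\[
\Gamma=\frac{a_2}{a_1^3}\Big(\frac{\alpha\Delta}8-1\Big)\ \text{ in case a)},\qquad
\Gamma=\frac{a_2}{a_1^3}\Big(\frac{\alpha\Delta}4-1\Big)\ \text{ in case b)}.
\]
Both values are positive by the choice of $\alpha$.

\emph{The forms $\ell_\omega$.} Let $\ell_\omega$ be a left eigenvector of norm one for $\mu_\omega$, and let $\ell$ be a cluster point as $\omega\to0$. Then $\ell\circ A_0=0$. The kernel of $A_0$ consists of the states with $t=0$ and all $\zeta_i$ equal, so it has real dimension $2$. As $\ell_0\circ A_0=0$, the range of $A_0$ is exactly $\ker\ell_0$. Hence $\ell=\Lambda\circ\ell_0$ for some real-linear map $\Lambda:\bC\to\bC$.

Take $z\in\ker A_0$ with $\zeta_i=s$ for all $i$. Then $\xi=0$, and by \eqref{eq:Z}, $A_\omega z/\omega$ tends to a vector $z'$ with $\ell_0(z')=\ii s/a_1$. Dividing the identity $\ell_\omega(A_\omega z)=\mu_\omega\ell_\omega(z)$ by $\omega$ and passing to the limit, we get $\Lambda(\ii s)=\ii\Lambda(s)$.

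Every cluster point is therefore a nonzero complex multiple of $\ell_0$. Since $\ell_0(z_0)=1$, the rescaled forms $\ell_\omega/\ell_\omega(z_0)$ converge to $\ell_0$.
\end{proof}

\subsection{Study of the Trajectories}

For $b\in\bR^I$, write $\osc(b)=\max_ib_i-\min_ib_i$. Let $K=1+1/\min_iu_i^2$.

\begin{lemma}\label{lem:osc}
Let $\osc(b)\le K\delta$ and $|\epsilon|\le\delta$. If one entry $b_i$ is replaced by $(1-\theta_i)b_i+\theta_i(\sum_ju_j^2b_j+\epsilon)$, the new vector still satisfies $\osc(b)\le K\delta$.
\end{lemma}

\begin{proof}
The weighted mean $\sum_ju_j^2b_j$ lies at distance at least $\osc(b)/(K-1)$ from both ends of the interval $[\min b,\max b]$. If $\osc(b)\ge(K-1)\delta$, the new entry thus lies in this interval and the oscillation does not increase. Otherwise, the oscillation increases by at most $\delta$ and stays below $K\delta$.
\end{proof}

\begin{lemma}\label{lem:path}
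There is a constant $C$ such that the following holds for small $\omega$, for every sequence of indices and at every iteration. One can write $\zeta_i=\exp(l_i)$ with
\begin{equation}\label{eq:inv}
\osc(\im l)\le2K\omega,\qquad\osc(\re l)\le K\omega^{3/2},\qquad|t|\le C\omega|\zeta_1| .
\end{equation}
Moreover, when $i$ is drawn, $\zeta_i^+/\zeta_i-1$ is $O(\omega)$ and its real part is $O(\omega^{3/2})$.
\end{lemma}

\begin{proof}
Take $C=2(3K\|v\|+2|\gamma|)/\eta^2$ in case a) and $C=0$ in case b). The bounds \eqref{eq:inv} hold at $z_0$ with $l=0$. Suppose that they hold at the current state and that $i\in I$ is drawn.

For small $\omega$, we have $|\zeta_j/\zeta_1-1|\le3K\omega$ for all $j$. As $\ps{u,v}=0$, this gives
\[
|\xi|=\Big|\sum_jv_ju_j(\zeta_j-\zeta_1)\Big|\le3K\|v\|\,\omega|\zeta_1| .
\]
Next, $s/\zeta_i=1+\sum_ju_j^2(l_j-l_i)+O(\omega^2)$. By \eqref{eq:Z},
\[
\frac{\zeta_i^+}{\zeta_i}-1=\theta_i\Big(\sum_ju_j^2(l_j-l_i)+\ii\omega+O(\omega^2)\Big).
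\]
This proves the last assertion of the lemma at the current iteration.

Let $l_i^+=l_i+\log(\zeta_i^+/\zeta_i)$, with the principal logarithm. Then
\[
l_i^+=(1-\theta_i)l_i+\theta_i\Big(\sum_ju_j^2l_j+\ii\omega+O(\omega^2)\Big).
\]
For small $\omega$, Lemma~\ref{lem:osc} applies to the imaginary parts with $\delta=2\omega$ and to the real parts with $\delta=\omega^{3/2}$. The first two bounds of \eqref{eq:inv} are thus preserved.

The third bound needs checking only in case a) and for $i=1$, since otherwise it is trivial or neither $t$ nor $\zeta_1$ changes. We have $\ps{v,x}=\re\xi$. We also have $y_1/u_1=\im\zeta_1$ and $Y=\im\zeta_1+O(\omega)|\zeta_1|$, so that $|2Y-y_1/u_1|\le2|\zeta_1|$. By \eqref{eq:a},
\[
|\overline t|\le\big((1-\eta^2)C+3K\|v\|+2|\gamma|\big)\omega|\zeta_1|=(1-\eta^2/2)\,C\omega|\zeta_1| .
\]
The new value of $t$ is therefore at most $(1-\theta_1\eta^2/2)\,C\omega|\zeta_1|$ in absolute value. For small $\omega$, this is at most $C\omega|\zeta_1^+|$, because $\zeta_1^+/\zeta_1=1+O(\omega)$.

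All the smallness conditions on $\omega$ depend only on the data of the problem, so the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:div}]
The value $\ell_0(z)$ is a convex combination of the $\zeta_j$. By Lemma~\ref{lem:path} and the convergence $\ell_\omega\to\ell_0$, we have $\ell_\omega(z_k)=\zeta_i(1+o(1))$ for every $i\in I$. In particular, for small $\omega$ we may define
\[
R_k=\frac{\ell_\omega(z_{k+1})}{\ell_\omega(z_k)}-1 .
\]
Lemma~\ref{lem:eig} gives $\bE_kR_k=\mu_\omega$.

If the drawn index is not in $I$, then $R_k=0$. If it is $i\in I$, Lemma~\ref{lem:path} gives $\|z_{k+1}-z_k\|=O(\omega)|\zeta_i|$, and hence
\[
R_k=\frac{u_i^2}{a_1q_i}\Big(\frac{\zeta_i^+}{\zeta_i}-1\Big)+o(\omega).
\]
In all cases, $R_k=O(\omega)$ and $\re R_k=o(\omega)$. Since
\[
\log|1+R_k|\ge\log(1+\re R_k)\ge\re R_k-(\re R_k)^2,
\]
we can fix $\omega>0$ so small that, for all $k$,
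\[
\bE_k\log|1+R_k|\ge\re\mu_\omega-o(\omega^2)\ge\Gamma\omega^2/2 .
\]
The increments $\log|1+R_k|$ of $\log|\ell_\omega(z_k)|$ are uniformly bounded. By the strong law of large numbers for martingales with bounded increments, almost surely,
\[
\liminf_{k\to\infty}\frac1k\log|\ell_\omega(z_k)|\ge\Gamma\omega^2/2 .
\]
As $\ell_\omega$ is linear, $\|z_k\|$ grows exponentially. This proves both parts of the theorem.
\end{proof}

\section{Conclusion}

When neither $f$ nor $g$ is separable, long steps require the blocks to move at almost the same mean speed, and $\Delta$ measures how close these speeds must be. Uniform sampling achieves this, and so does arbitrary sampling with balanced relaxation. Damping all the updates by the same factor cannot compensate for a bias with $\Delta>4$.

Some questions remain open. For the unrelaxed algorithm, we have located the threshold only up to a constant factor. Under uniform sampling, we do not know the exact value of $c^*(p)$ in the interval $[1+\frac1{2n-1},1+\frac1n]$. Finally, our examples of divergence under biased sampling all use a non-separable $g$. They leave undecided the behavior of Algorithm~\ref{algo} when $g$ is separable and $h\circ M$ is not, which is the setting of \cite{AFC,Fer}.

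\begin{thebibliography}{99}

\bibitem{AFC} A.~Alacaoglu, O.~Fercoq and V.~Cevher, \emph{Random extrapolation for primal-dual coordinate descent}, ICML, 2020. arXiv:2007.06528.

\bibitem{CP} P.~L. Combettes and J.-C. Pesquet, \emph{Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping}, SIAM J. Optim., 25 (2015).

\bibitem{Con} L.~Condat, \emph{A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms}, J. Optim. Theory Appl., 158 (2013).

\bibitem{Fer} O.~Fercoq, \emph{A generic coordinate descent solver for nonsmooth convex optimization}, arXiv:1812.00628.

\bibitem{FB} O.~Fercoq and P.~Bianchi, \emph{A coordinate-descent primal-dual algorithm with large step size and possibly nonseparable functions}, SIAM J. Optim., 29 (2019). arXiv:1508.04625.

\bibitem{HMR} F.~Hanzely, K.~Mishchenko and P.~Richt\'arik, \emph{SEGA: variance reduction via gradient sketching}, NeurIPS, 2018.

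\bibitem{HR} F.~Hanzely and P.~Richt\'arik, \emph{One method to rule them all: variance reduction for data, parameters and many new methods}, preprint, 2019.

\bibitem{IBCH} F.~Iutzeler, P.~Bianchi, P.~Ciblat and W.~Hachem, \emph{Asynchronous distributed optimization using a randomized alternating direction method of multipliers}, IEEE Conference on Decision and Control, 2013.

\bibitem{LFP} P.~Latafat, N.~M. Freris and P.~Patrinos, \emph{A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization}, IEEE Trans. Automat. Control, 64 (2019). arXiv:1706.02882.

\bibitem{LTP} P.~Latafat, A.~Themelis and P.~Patrinos, \emph{Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems}, Math. Program., 193 (2022). arXiv:1906.10053.

\bibitem{Nes} Y.~Nesterov, \emph{Efficiency of coordinate descent methods on huge-scale optimization problems}, SIAM J. Optim., 22 (2012).

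\bibitem{PF} L.~Pastur and A.~Figotin, \emph{Spectra of Random and Almost-Periodic Operators}, Springer, 1992.

\bibitem{PXYY} Z.~Peng, Y.~Xu, M.~Yan and W.~Yin, \emph{ARock: an algorithmic framework for asynchronous parallel coordinate updates}, SIAM J. Sci. Comput., 38 (2016).

\bibitem{RT} P.~Richt\'arik and M.~Tak\'a\v{c}, \emph{Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function}, Math. Program., 144 (2014).

\bibitem{RS} H.~Robbins and D.~Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, 1971.

\bibitem{TVR} J.~N. Tsitsiklis and B.~Van Roy, \emph{An analysis of temporal-difference learning with function approximation}, IEEE Trans. Automat. Control, 42 (1997).

\bibitem{Vu} B.~C. V\~u, \emph{A splitting algorithm for dual monotone inclusions involving cocoercive operators}, Adv. Comput. Math., 38 (2013).

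\end{thebibliography}

\end{document}
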